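# Multirobot Coverage of Linear Modular Environments by a Lowest-Bid Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear modular environment consists of $n$ modules, each attached by a single doorway to a common path. A team of $m$ identical robots, based at one end of the path, must cover it with minimum makespan. Salaris, Riva, and Amigoni studied *integer solutions*, in which each robot covers a block of consecutive modules. They proved that, given the optimal covering time of every module, a best integer solution can be found in $O(n^2\log n\log m)$ arithmetic operations. We give a short proof of this theorem. The algorithm repeatedly passes one module to the robot whose resulting tour is shortest, and its optimality comes from one inclusion between intervals. The same comparison, followed by an average, also gives their approximation guarantees in a slightly sharper form.

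## 1 Introduction

Cleaning or inspecting a building with several robots can be modeled as a *multi-Traveling Salesperson Problem* (mTSP). The robots leave a depot, jointly visit every vertex of a graph, and return. The objective is to minimize the *makespan*, the duration of the longest tour. The problem is NP-hard, which motivates the study of environments with special structure.

Salaris, Riva, and Amigoni [10] introduced *linear modular environments*, such as a building whose floors share one staircase. Their main theorem [10, Theorem 4.2] states that, when the optimal covering times of the modules are known, the best allocation of blocks of consecutive modules can be computed in $O(n^2\log n\log m)$ time. They also compare this allocation with an unrestricted optimum and obtain an approximation algorithm [10, Theorems 4.1 and 5.1, Corollary 5.2].

In this paper, we derive all these results from one rule. Each robot *bids* the time its tour would take if it also covered the module just after its block, and the lowest bidder receives that module. As long as some module is unassigned, some robot is bidding for a subset of the block it has in a best allocation. No winning bid can therefore be too large.

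The contributions are:

- a proof of the main theorem of [10] under the same hypothesis, with no dynamic program, feasibility test, or binary search (Section 4);
- a proof of the approximation results of [10] by the same comparison, with their error term multiplied by $1-1/m$ (Section 5).

## 2 Related Work

The proof in [10] tabulates the best makespan for every interval of modules and several team sizes, using a recurrence that halves the team. This gives an $O(mn^3)$ algorithm. Two further arguments bring it to the stated bound: only $O(\log m)$ team sizes occur, and the minimum in the recurrence can be located by binary search. The comparison with the unrestricted optimum uses a separate construction, which rebuilds the optimal tours one at a time and then checks that no module is left out. We know of no later paper that reproves these results.

Finding a best integer solution is, however, a case of *chain partitioning* with a cost that is monotone under inclusion of blocks. The known methods for that problem give other routes to the main theorem. One is dynamic programming over prefixes, which Olstad and Manne [8] accelerate to $O(m(n-m))$ time. Another is to prove that a greedy procedure decides whether a trial makespan is feasible, and then to search among the candidate values. The search can be a binary search over the sorted block costs or the more refined one of Nicol [7]; Ahrens [1] treats general monotone costs. We claim no gain in speed over these methods. Our proof is simpler in that it needs neither a recurrence over subproblems nor a decision procedure with its own correctness proof.

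The closest earlier work is the *bidding algorithm* of Pınar and Aykanat [9], and the idea of bids is theirs. That algorithm maintains a trial makespan, extends blocks greedily up to it, and raises it to the smallest bid when necessary. We drop the trial value and the greedy passes and keep only the bids. Moving one boundary at a time also appears in the work of Manne and Sørevik [6] and of Bárány and Grinberg [2].

Comparing two sequences of cuts at a place where they cross is a folklore argument. The two lower bounds on optimal tours in Section 5 are those used in [10], and are proved again here. The averaging that produces $1-1/m$ is in the style of Graham [5]. What we add is the observation that one crossing index bounds the lowest bid against both the best integer solution and the unrestricted optimum.

## 3 Problem formulation

We use the model of [10]. There are $n$ disjoint *modules* with vertex sets $V_1,\dots,V_n$, each carrying a metric $t$ of traveling times. Module $i$ has a *doorway* $d_i\in V_i$. The only connections between modules are the *links* $(d_i,d_{i+1})$, which take time $t(d_i,d_{i+1})\ge 0$ in either direction. There are $m$ identical robots, and the depot is $d_1$.

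**Problem 1 (modular mTSP).** Find $m$ closed walks from $d_1$ that together visit all vertices and whose longest duration is as small as possible.

Let $\mathrm{OPT}$ be the optimal makespan. Let $p_i$ be the least duration of a closed walk from $d_i$ that visits all of $V_i$. This is the optimal TSP time of module $i$, written $t_{tsp}(i)$ in [10]. Put

$$
p_{\max}=\max_i p_i,\qquad D_j=2\sum_{h<j}t(d_h,d_{h+1}).
$$

Thus $D_j$ is the time of a round trip from the depot to $d_j$. When $D_n>0$, the shape index of [10] is $\delta=2p_{\max}/D_n$.

In running times, arithmetic operations and comparisons have unit cost, as in [10], and logarithms are taken to be at least $1$.

## 4 Integer Coverage by Bidding

### 4.1 Integer Solutions

For integers $0\le a\le b\le n$, the *block* $(a,b]$ is the set of modules $a+1,\dots,b$. It is empty if $a=b$.

**Definition (integer solution).** An integer solution partitions the modules into $m$ blocks, possibly empty, and has each block covered by its own robot. Passing through a doorway does not count as taking part in the coverage of a module.

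The least time in which one robot can cover $(a,b]$ and return to the depot is

$$
c(a,b)=D_b+\sum_{a<i\le b}p_i\quad (a<b),\qquad c(a,a)=0 .
$$

After numbering the robots suitably, an integer solution is given by *cuts* $0=y_0\le y_1\le\dots\le y_m=n$, and its makespan is $\max_r c(y_{r-1},y_r)$. Let $\mathrm{INT}$ be the least such makespan.

Since $p_i\ge0$ and $D_j$ is nondecreasing, we have the following.

**Property 1.** If $(a,b]\subseteq(a',b']$, then $c(a,b)\le c(a',b')$.

### 4.2 An Optimal Lowest-Bid Algorithm

This section proves the main theorem.

**Theorem 4.1.** *Given $p_1,\dots,p_n$, a best integer solution can be found in time $O(\mu n\log\mu)$, where $\mu=\min(m,n)$. In particular, it can be found in time $O(n^2\log n\log m)$.*

The proof uses one definition and one lemma.

**Definition (state and bid).** A *state* is a sequence of integers $0=x_0\le x_1\le\dots\le x_m\le n$, in which robot $r$ holds the block $(x_{r-1},x_r]$. If $x_m<n$, the state is *incomplete*, and the *bid* of robot $r$ is

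$$
b_r=c(x_{r-1},\,x_r+1).
$$

**Algorithm 1.**

- (a) Set $x_0=x_1=\dots=x_m=0$.
- (b) While $x_m<n$, add $1$ to $x_r$, where $r$ is the robot with the lowest bid. Ties go to the largest $r$.

**Lemma 4.2.** *In every incomplete state, some bid is at most $\mathrm{INT}$.*

*Proof.* Let $y_0,\dots,y_m$ be the cuts of a best integer solution, and let $k$ be the largest index with $y_k\le x_k$. It exists because $y_0=x_0$, and $k<m$ because $y_m=n>x_m$. By maximality, $x_{k+1}+1\le y_{k+1}$, so

$$
(x_k,\;x_{k+1}+1]\ \subseteq\ (y_k,\;y_{k+1}] .
$$

Property 1 gives $b_{k+1}\le\mathrm{INT}$. ∎

*Proof of Theorem 4.1.* The cuts stay in order. Indeed, if $x_r=x_{r+1}$, then $b_{r+1}=c(x_r,x_r+1)\le b_r$ by Property 1, so $r$ does not win. Each step increases $x_1+\dots+x_m$ by one. Hence the algorithm stops within $mn$ steps, at an integer solution.

All blocks start with cost $0$. A step makes the winner's cost equal to its bid and enlarges no other block. Therefore

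$$
\text{final makespan}\ \le\ \text{largest winning bid}. \tag{1}
$$

By Lemma 4.2, the right side is at most $\mathrm{INT}$, so the output is a best integer solution.

For the running time, we may replace $m$ by $\mu$, since at most $n$ blocks are nonempty. After computing the $D_j$ and the prefix sums of the $p_i$ in $O(n)$ time, we can evaluate any bid in constant time. A step won by $r$ changes no bids other than $b_r$ and $b_{r+1}$. With the bids in a binary heap, each of the at most $\mu n$ steps takes $O(\log\mu)$ time. ∎

## 5 Approximation

In an unrestricted solution, robots may share modules and skip modules. The index $k$ of Lemma 4.2 still bounds the lowest bid, provided that we average over all the robots after $k$.

**Theorem 5.1.** *Every instance of the modular mTSP satisfies*

$$
\mathrm{OPT}\le\mathrm{INT}\le\mathrm{OPT}+\Big(1-\frac1m\Big)p_{\max}.
$$

*Consequently, if $D_n>0$,*

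$$
1\le\frac{\mathrm{INT}}{\mathrm{OPT}}\le1+\Big(1-\frac1m\Big)\frac\delta2 .
$$

*Proof.* Integer solutions are feasible, so $\mathrm{OPT}\le\mathrm{INT}$. Inequality (1) holds for every $m$. For the upper bound, it therefore suffices to find, in any incomplete state, a bid of at most $\mathrm{OPT}+(1-1/m)p_{\max}$.

Fix an optimal solution. Let $y_r$ be the highest index of a doorway reached by robot $r$, and let $w_r$ be the time it spends inside modules. Number the robots so that $y_1\le\dots\le y_m=n$, and put $y_0=0$. As before, the largest index $k$ with $y_k\le x_k$ exists and is less than $m$.

Each robot $r>k$ has $y_r\ge x_r+1$, so it travels to doorway $d_{x_r+1}$ and back. Thus

$$
D_{x_r+1}+w_r\le\mathrm{OPT}\qquad(r>k). \tag{2}
$$

Only these robots enter a module $i>x_k$. Their excursions inside it begin and end at $d_i$, so they concatenate into one closed walk that visits all of $V_i$. Thus

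$$
\sum_{i>x_k}p_i\le\sum_{r>k}w_r. \tag{3}
$$

Adding the bids of these robots, and using (3) and then (2), we obtain

$$
\begin{aligned}
\sum_{r>k}b_r
&=\sum_{r>k}D_{x_r+1}+\sum_{i=x_k+1}^{x_m+1}p_i+\sum_{k<r<m}p_{x_r+1}\\
&\le (m-k)\,\mathrm{OPT}+(m-k-1)\,p_{\max}.
\end{aligned}
$$

Dividing by $m-k$ shows that one of these bids is at most $\mathrm{OPT}+(1-1/m)p_{\max}$, as required.

Finally, some robot reaches $d_n$, so $\mathrm{OPT}\ge D_n$. The bound on the ratio follows from $p_{\max}=\delta D_n/2$. ∎

The additive bound is tight for every $m$. Take two modules, the first a single vertex and the second a star with center $d_2$ and $m$ edges of time $1/2$. Then $p_{\max}=m$, $\mathrm{OPT}=D_2+1$, and $\mathrm{INT}=D_2+m$.

It remains to treat the case in which the times $p_i$ are not given.

**Corollary 5.2.** *If the metric TSP has a polynomial-time $\alpha$-approximation algorithm, then the modular mTSP with $D_n>0$ has a polynomial-time algorithm with approximation factor*

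$$
\alpha\Big(1+\Big(1-\frac1m\Big)\frac\delta2\Big)\ \le\ \alpha\Big(1+\frac\delta2\Big).
$$

*Proof.* Compute a tour of each module $i$ with duration $q_i\le\alpha p_i$. The proof of Theorem 4.1 applies to any nonnegative module times, so Algorithm 1 finds the best cuts for the times $q_i$. Replacing $p_i$ by $q_i$ multiplies each block cost by at most $\alpha$, because $\alpha\ge1$. The resulting makespan is therefore at most $\alpha\,\mathrm{INT}$, and Theorem 5.1 completes the proof. ∎

Christofides' algorithm [3] approximates the metric TSP within $\alpha=3/2$ in polynomial time, which gives the factor $\frac32+\frac34(1-\frac1m)\delta$. For $m\ge2$ and $\delta<4/3$, this is below the factor $\frac52-\frac1m$ that Frederickson, Hecht, and Kim [4] obtain for general environments.

## 6 Conclusions and future work

We have proved the optimality and approximation theorems of [10] for linear modular environments with one greedy rule. Both arguments start from the last index at which a reference solution is not ahead of the current cuts. For an integer reference solution, the next robot has a small bid. For an arbitrary one, the remaining robots have a small average bid.

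The argument uses the linear order of the modules to define this index, and the single doorway of each module to obtain (3). We leave open whether a similarly short analysis exists for tree-shaped linking structures or for modules with several doorways.
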